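# The exact interaction order of naive Bayes chain classifiers over many-valued predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a decision function is the least $d$ such that the function is the sign of a sum of terms, each involving at most $d$ predictors. We determine the largest order of the $h$th label of a naive Bayes chain classifier over $n$ categorical predictors, when the predictors may take any finite number of values. It equals $\min\{n,\ n+1-\lfloor n/2^{h-1}\rfloor\}$. In the same setting we find the exact maximum for chains in which each label sees only the preceding one, and for intersections of $h$ halfspaces. For two halfspaces it is $\lfloor n/2\rfloor+1$. The upper bounds hold for all predictor spaces, including the Boolean cube. The matching examples are explicit rules on sufficiently large grids, whose size we obtain by compactness and do not estimate.

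## 1. Introduction

Let $X_1,\dots,X_n$ be categorical predictors with finite value sets $\Omega_1,\dots,\Omega_n$. A classifier for $h$ labels defines a map

$$\mathbf f=(f_1,\dots,f_h):\ \boldsymbol\Omega=\Omega_1\times\cdots\times\Omega_n\to\{-1,+1\}^h .$$

*Binary relevance* computes each $f_k$ from the predictors alone. A *chain classifier* [11] also supplies the predictions $f_1,\dots,f_{k-1}$ to the $k$th base model. A *classifier trellis* [10] supplies only some of them.

Varando, Bielza and Larrañaga [15] studied these methods with Bayesian network-augmented naive Bayes (BAN) base models. They represented each label as the sign of a polynomial, and showed that chains induce more decision functions than binary relevance over the same incomplete graphs without V-structures. From the second label on, their polynomials can contain terms involving all $n$ predictors.

We ask how many predictors must interact in such a polynomial. The answer tells how far their representation can be improved. It also tells how rich the base models must be before binary relevance can reproduce a chain. We prove the following exact values for naive Bayes (NB) base models, with the maximum taken over all finite value sets.

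| Decision function | Largest order |
|---|---|
| Label $h$ of an NB chain | $\min\{n,\ n+1-\lfloor n/2^{h-1}\rfloor\}$ |
| The same, when each label sees only the preceding one ($n,h\ge2$) | $n-\lfloor (n-2)/(2h-2)\rfloor$ |
| Conjunction of $h$ NB decision functions | $n-\lfloor (n-1)/h\rfloor$ |

The closest earlier results concern binary predictors, where NB decision functions are halfspaces and order is threshold degree. Minsky and Papert [8] proved that intersections of two halfspaces have unbounded order, and O'Donnell and Servedio [9] made this quantitative. Sherstov [12,13] obtained the lower bound $cn$ for a small absolute constant $c$, against the trivial upper bound $n$. We lower the upper bound to $\lfloor n/2\rfloor+1$ and show that this value is attained over categorical predictors. We do not improve his lower bound on the Boolean cube.

Wegener [16] showed that parity needs exactly $\lceil\log_2(n+1)\rceil$ threshold gates. For binary predictors, this identifies when a chain can have order $n$. The first row of the table gives the whole trade-off for categorical predictors.

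Section 2 introduces order. Section 3 constructs low-order polynomials for chains. Section 4 contains the main argument, which turns low-order representations into partitions of $\mathbb R^h$ into few convex sets. Section 5 derives the exact values and compares chains with binary relevance, and Section 6 lists open questions.

## 2. Order of one-dimensional BN classifiers

A function $r:\boldsymbol\Omega\to\mathbb R$ *sign-represents* $f$ if $r(\mathbf x)f(\mathbf x)>0$ for every $\mathbf x$.

**Definition 1.** Let $\mathcal P_d$ be the span of the functions on $\boldsymbol\Omega$ that depend on at most $d$ predictors. The *order* $\operatorname{ord}(f)$ is the least $d$ for which some element of $\mathcal P_d$ sign-represents $f$.

This is the notion of [8], applied to categorical variables. In the notation of [15], $\mathcal P_d$ is spanned by the products of at most $d$ Lagrange basis polynomials, and $\mathcal P_1=\mathcal P_{NB}$. The names of the predictor values play no role.

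For a directed acyclic graph $\mathcal H$ on the predictors, a *family* is a node together with its parents. Let $\mathcal P_{\mathcal H}$ be the space of sums of functions of families. The graph has *no V-structures* if every family is a clique. In that case, the decision functions of BAN classifiers with predictor sub-graph $\mathcal H$ are exactly those sign-represented by $\mathcal P_{\mathcal H}$ [14].

More generally, suppose that the two class-conditional distributions are products of positive factors, each involving at most $d$ predictors. The log-odds then belong to $\mathcal P_d$. Lower bounds on order therefore apply to Bayesian and Markov network classifiers of any structure.

**Example 1.** Let $n=3$, and let $p=p_1(x_1)+p_2(x_2)+p_3(x_3)$ and $q\in\mathcal P_1$ have no zeros. For large $t$,

$$q(\mathbf x)\,e^{tp_1(x_1)}-e^{-t(p_2(x_2)+p_3(x_3))}$$

has the sign of $q$ where $p>0$ and is negative where $p<0$. It belongs to $\mathcal P_2$. So a conjunction of two NB decision functions of three predictors has order at most two.

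## 3. Low-order polynomials for chain classifiers

Let $\mathcal H$ have no V-structures. By [15, Section 4], the naive BAN chain classifiers with common predictor sub-graph $\mathcal H$ induce exactly the maps

$$f_k=\operatorname{sgn}\Big(p_k+\sum_{j<k}a_{kj}f_j\Big),\qquad p_k\in\mathcal P_{\mathcal H},\quad a_{kj}\in\mathbb R, \tag{1}$$

where the arguments of $\operatorname{sgn}$ do not vanish. NB chains are the case $p_k\in\mathcal P_1$. We consider three types of decision functions, and attach to each a function of an integer $b\ge1$.

1. The last label of an NB chain with $h$ labels, with $\kappa_1(b)=2^{h-1}(b+1)$.
2. For $h\ge2$, the same with $a_{kj}=0$ unless $j=k-1$, with $\kappa_2(b)=(2h-2)b+2$.
3. A conjunction of $h$ NB decision functions, with $\kappa_3(b)=hb+1$.

The next lemma selects one of several linear scores by exponentiating them. This device appears in Hansen and Podolskii [5] and is related to the rational approximation method of [1]. The saving in order comes from the common factor by which we divide.

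**Lemma 1.** *Consider a decision tree whose tests have the form $p>0$ with $p\in\mathcal P_1$. Suppose that $q_\ell\in\mathcal P_{d_\ell}$ sign-represents $f$ on the set $E_\ell$ of instances reaching leaf $\ell$. If $\sum_\ell(b+d_\ell)\le n$, then $\operatorname{ord}(f)\le n-b$.*

**Proof.** By subtracting small constants, we may assume that the test functions have no zeros.

There are scores $u_\ell\in\mathcal P_1$ such that $u_\ell>u_{\ell'}$ on $E_\ell$ for all $\ell'\ne\ell$. Indeed, construct them inductively for the two subtrees of the root. Then add a large multiple of the root's test function to every score of the positive subtree.

Choose disjoint blocks $B_\ell$ of predictors with $|B_\ell|=b+d_\ell$. Write $u_\ell=\sum_i u_{\ell i}(x_i)$ and put $u=\sum_\ell\sum_{i\in B_\ell}u_{\ell i}(x_i)$. For large $t$,

$$r=\sum_\ell q_\ell\,e^{t(u_\ell-u)} \tag{2}$$

sign-represents $f$, because its $\ell$th term dominates on $E_\ell$. The function $u_\ell-u$ ignores the predictors in $B_\ell$. Hence the $\ell$th term belongs to $\mathcal P_{n-|B_\ell|+d_\ell}=\mathcal P_{n-b}$. □

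**Lemma 2.** *If $f$ is of type $j\in\{1,2,3\}$ and $\kappa_j(b)\le n$, then $\operatorname{ord}(f)\le n-b$.*

**Proof.** We apply Lemma 1. For type 1, evaluate $f_1,\dots,f_{h-1}$ in turn. This gives $2^{h-1}$ leaves with $d_\ell=1$.

For type 2, put $a=a_{h,h-1}$ and test $p_h>|a|$ and $p_h<-|a|$. Either outcome determines $f_h$. On the remaining instances, $f_h=\operatorname{sgn}(a)f_{h-1}$. Continue down to $f_2$, and treat it as type 1. This gives $2(h-2)$ leaves with $d_\ell=0$ and two with $d_\ell=1$.

For type 3, test the first $h-1$ functions until one is negative. This gives $h-1$ leaves with $d_\ell=0$ and one with $d_\ell=1$. □

A sparse common predictor sub-graph changes little.

**Lemma 3.** *Suppose that $\mathcal H$ has no V-structures and that each node has at most $w<n$ parents. Every chain (1) satisfies*

$$\operatorname{ord}(f_h)\le(1-2^{1-h})n+3\sqrt{(w+1)n}.$$

**Proof.** Put $K=2^{h-1}$ and $\tau=\sqrt{(w+1)n}$. The skeleton of $\mathcal H$ is chordal, so it has a rooted tree decomposition with bags of size at most $w+1$.

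We use the standard separator construction. While more than $\tau$ predictors remain, take a lowest bag whose subtree contains more than $\tau$ remaining predictors. Add that bag to a set $S$ and discard the predictors of its subtree. At the end, $|S|\le(w+1)n/\tau=\tau$, and each component of $\mathcal H-S$ has at most $\tau$ nodes.

Distribute the components among $K$ blocks $B_\ell$, always adding to a smallest block. Then $|B_\ell|\ge n/K-2\tau$. Each family is a clique, so it meets at most one block.

The tree that evaluates $f_1,\dots,f_{h-1}$ now gives $u_\ell,q_\ell\in\mathcal P_{\mathcal H}$. Let $u$ be the sum, over $\ell$, of the terms of $u_\ell$ whose families meet $B_\ell$. Again $u_\ell-u$ ignores $B_\ell$. Thus (2) shows that $\operatorname{ord}(f_h)\le n-n/K+2\tau+w+1$, and $w+1\le\tau$. □

## 4. Lower bounds over many-valued predictors

We now name the predictor values by vectors in $\mathbb R^h$. For any tuple of such vectors, $\sigma$ denotes its sum.

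**Definition 2.** Let $O=(\mathbb R\setminus\mathbb Z)^h$. A *rule* is a function $F:O\to\{-1,+1\}$ that is constant on each open unit cube of $O$. Its *$N$th instance* is the decision function $F(\sigma\mathbf x)$ on the value sets

$$\Omega_1=\dots=\Omega_n=\Lambda_N=\Big\{\tfrac1N\big(j+\tfrac1{2n}\big):\ j\in\mathbb Z,\ |j|\le N^2\Big\}^h .$$

A sum of $n$ elements of $\Lambda_N$ lies in $O$, so the instance is well defined.

**Example 2.** Define three rules as follows.

1. $F^1(s)=\operatorname{sgn}\big(s_h-\sum_{k<h}2^{k-1}\operatorname{sgn}s_k\big)$.
2. $F^2(s)=c_h$, where $c_1=\operatorname{sgn}s_1$ and $c_k=\operatorname{sgn}(s_k+c_{k-1})$.
3. $F^3(s)=+1$ if and only if all $s_k>0$.

Every coordinate of $\sigma\mathbf x$ belongs to $\mathcal P_1$. Hence the instances of $F^j$ are of type $j$.

**Definition 3.** For $y\in\mathbb R^h$ and $z$ with no zero coordinate, put $F_y(z)=\lim_{t\downarrow0}F(y+tz)$. The point $y$ is a *corner* if $F_y$ is neither even nor odd.

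A *tiling* of a bounded open convex set $R$ is a finite family of disjoint nonempty open convex subsets, called *cells*, which contain no corners and whose union is dense in $R$. Given $b\ge1$, a cell *costs* $b$ if $F$ is constant on its intersection with $O$, and $b+1$ otherwise. The cost of a tiling is the sum of these costs.

Corners may lie on the boundaries of cells. Their relevance comes from the following observation.

**Lemma 4.** *If $Q$ is a neighbourhood of a corner, no nonzero real-analytic function $\phi$ on $\mathbb R^h$ satisfies $F\phi\ge0$ on $Q\cap O$.*

**Proof.** Let $P$ be the lowest nonzero homogeneous part of $\phi$ at the corner $y$. Then $F_y=\operatorname{sgn}P$ on a dense set. Since $F_y$ is constant on each open orthant, it is even or odd according to the degree of $P$. This is a contradiction. □

### 4.1. From low order to convex tilings

Fix $F$ and $b\ge1$. Let $V_n$ be the space of sums of functions on $(\mathbb R^h)^n$, each of which ignores at least $b$ of its $n$ arguments. Thus $V_b$ consists of the constants, and $V_n=\{0\}$ for $n<b$.

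**Definition 4.** A bounded open convex set $R\subset\mathbb R^h$ is *$n$-easy* if, for every finite $T\subset(\mathbb R^h)^n$ with $\sigma(T)\subset R\cap O$, some $g\in V_n$ sign-represents $F\circ\sigma$ on $T$. Otherwise $R$ is *$n$-hard*.

By Gordan's theorem of the alternative, $R$ is $n$-hard if and only if it has a *witness*. This is a nonempty finite set $T$ with $\sigma(T)\subset R\cap O$, together with positive weights $\mu$, such that

$$\sum_{\mathbf z\in T}\mu(\mathbf z)F(\sigma\mathbf z)g(\mathbf z)=0\qquad\text{for all }g\in V_n. \tag{3}$$

We also use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [6] in its open form. If relatively open sets $U_1,\dots,U_J$ cover the simplex $\{\theta\ge0:\sum_\ell\theta_\ell=1\}$, and $\theta_\ell>0$ throughout $U_\ell$, then they have a common point.

The next proof separates bounded exponential growth from unbounded growth in some direction. This division is inspired by the positivity criterion of Einsiedler, Mouat and Tuncel [4]. The use of Euclidean balls follows an idea of Bieri and Strebel [2], and the averaging in Step 2 is in the spirit of Choquet and Deny [3]. Their theorems are not needed.

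**Lemma 5.** *Suppose that $R$ is $n$-easy and contains a corner. Then there are $J\ge2$, positive integers with $n_1+\dots+n_J=n$, and disjoint open convex subsets $R_1,\dots,R_J$ of $R$, possibly empty, such that their union is dense in $R$ and each $R_\ell$ is $n_\ell$-easy.*

**Proof.** Let $D=\sigma^{-1}(R)$ and $L=\ker\sigma$, both in $(\mathbb R^h)^n$. Let $\Pi$ be the orthogonal projection onto $L$.

*Step 1: a normalized sequence of representations.* Consider the compact set of points $\mathbf x$ for which $|\Pi\mathbf x|\le2N^2$ and $\sigma\mathbf x$ is at distance at least $1/N$ from the complement of $R\cap O$. Some bounded $G_N\in V_n$ sign-represents $F\circ\sigma$ on this set. To obtain it, round each argument to a sufficiently large and fine finite grid, and apply Definition 4 to the rounded points.

For large $N$, choose $\mathbf a^N$ in $\{\mathbf x\in D:|\Pi\mathbf x|\le N^2\}$ at which

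$$|G_N(\mathbf x)|\exp\big(-|\Pi\mathbf x|^2/(2N)\big)$$

is at least half of its positive supremum over that set. Put $\lambda^N=\Pi\mathbf a^N/N$.

Since $R$ is bounded, we may pass to a subsequence on which $\mathbf a^N-\Pi\mathbf a^N\to\mathbf a$. Here $\Pi\mathbf a=0$ and $\sigma\mathbf a\in\overline R$. We may also assume that either $\lambda^N$ converges, or $|\lambda^N|\to\infty$ and $\lambda^N/|\lambda^N|$ converges. Define

$$g_N(\mathbf x)=\frac{G_N(\mathbf x+\mathbf a^N-\mathbf a)}{|G_N(\mathbf a^N)|}.$$

Then $g_N\in V_n$ and $|g_N(\mathbf a)|=1$. For each fixed $\mathbf x$ with $\sigma\mathbf x\in R\cap O$, and all large $N$,

$$F(\sigma\mathbf x)\,g_N(\mathbf x)>0. \tag{4}$$

For each fixed $\mathbf x\in D$ and all large $N$, the choice of $\mathbf a^N$ gives

$$|g_N(\mathbf x)|\le2\exp\Big(\langle\lambda^N,\mathbf x\rangle+\frac{|\Pi\mathbf x|^2}{2N}\Big)\quad\text{provided }|\Pi\mathbf x+N\lambda^N|\le N^2. \tag{5}$$

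Call $\mathbf x$ *live* if $g_N(\mathbf x)$ does not tend to zero. In particular, $\mathbf a$ is live.

Given $w_1,\dots,w_n\in\mathbb R^h$, let $\mathbf w_S$ have entries $w_i$ for $i\in S$ and zero elsewhere. Since $b\ge1$, every $g\in V_n$ satisfies

$$\sum_{S\subseteq\{1,\dots,n\}}(-1)^{|S|}g(\mathbf x+\mathbf w_S)=0. \tag{6}$$

So if $\mathbf x$ is live, then $\mathbf x+\mathbf w_S$ is live for some nonempty $S$.

Given *targets* $t_1,\dots,t_n\in R$, apply this with $w_i=(t_i-\sigma\mathbf x)/n$. The new live point is

$$\mathbf x'=\Big(1-\frac{|S|}n\Big)\mathbf x+\frac1n\sum_{i\in S}\mathbf x^{(i)}, \tag{7}$$

where $\mathbf x^{(i)}$ agrees with $\mathbf x$ outside argument $i$ and has sum $t_i$. We call this a *move*. If $\sigma\mathbf x\in\overline R$, then $\mathbf x'\in D$. Hence $D$ contains live points.

*Step 2: $\lambda^N$ cannot converge.* Suppose that $\lambda^N\to\lambda=(\lambda_{ik})$. Let $Q\subset R$ be an open axis-parallel cube centred at a corner. Choose $t\in Q$ whose $k$th coordinate is outside $\mathbb Q+\mathbb Q(\sigma\mathbf a)_k$ for every $k$.

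Repeated moves from $\mathbf a$, with all targets equal to $t$, give a live point $\mathbf y$ with

$$\sigma\mathbf y=(1-q)t+q\,\sigma\mathbf a\in Q$$

for some rational $q\in[0,1)$. All coordinates of $\sigma\mathbf y$ are irrational. Thus the countable set $Z=(\mathbf y+\mathbb Q^{hn})\cap\sigma^{-1}(Q)$ satisfies $\sigma(Z)\subset O$.

The proviso in (5) now holds for every fixed point and large $N$. A diagonal subsequence of $e^{-\langle\lambda,\mathbf x\rangle}g_N(\mathbf x)$ therefore converges on $Z$ to a function $H$ with

$$|H|\le2,\qquad (F\circ\sigma)H\ge0,\qquad H(\mathbf y)\ne0.$$

Fix a positive integer $m$, and put

$$Z_m=(\mathbf y+m^{-1}\mathbb Z^{hn})\cap\sigma^{-1}(Q),\qquad L_m=L\cap m^{-1}\mathbb Z^{hn}.$$

The set $Y_m=\sigma(Z_m)$ is a product of finite arithmetic progressions of step $1/m$. For $\varepsilon>0$ and $\mathbf x\in Z_m$, define the absolutely convergent sum

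$$H_\varepsilon(\mathbf x)=\sum_{\mathbf u\in L_m}e^{-\varepsilon|\mathbf u|}H(\mathbf x+\mathbf u).$$

Its nonzero terms all have sign $F(\sigma\mathbf x)$. Hence, for $\mathbf u\in L_m$,

$$e^{-\varepsilon|\mathbf u|}|H_\varepsilon(\mathbf x)|\le|H_\varepsilon(\mathbf x+\mathbf u)|\le e^{\varepsilon|\mathbf u|}|H_\varepsilon(\mathbf x)|.$$

Choose one point of $Z_m$ over each element of $Y_m$, including $\mathbf y$. Divide $H_\varepsilon$ by its largest absolute value on these points, and let $\varepsilon\to0$ along a suitable sequence. The limit has the form $\phi_m(\sigma\mathbf x)$, where $\phi_m\ne0$ and $F\phi_m\ge0$ on $Y_m$.

Now apply (6) with every $w_i=e_k/m$, where $e_k$ is the $k$th unit vector. The resulting identity for $H$ survives the averaging and the limit. It gives

$$\prod_{i=1}^n\big(1-e^{\lambda_{ik}/m}\tau_k\big)\phi_m=0$$

wherever all the arguments lie in $Y_m$. Here $\tau_k$ is translation by $e_k/m$.

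By this linear recurrence, $\phi_m$ agrees on every line of $Y_m$ in direction $k$ with an element of

$$W_k=\operatorname{span}\{s_k^{\,j}e^{-\lambda_{ik}s_k}:\ 0\le j<n,\ 1\le i\le n\}.$$

Since $Y_m$ is a product set, $\phi_m$ extends to a nonzero element of $W_1\otimes\cdots\otimes W_h$. This is a finite-dimensional space of analytic functions, and it does not depend on $m$.

Normalize these extensions and take a convergent subsequence as $m\to\infty$. The limit $\phi$ is nonzero, and $F\phi\ge0$ on $Q\cap O$ because the grids $Y_m$ become dense in $Q$. This contradicts Lemma 4.

*Step 3: the candidate partitions.* We now know that $|\lambda^N|\to\infty$ and that $\lambda^N/|\lambda^N|\to\mathbf v=(v_1,\dots,v_n)$, a unit vector of $L$.

If $\mathbf x\in D$ and $\langle\mathbf v,\mathbf x\rangle<0$, then eventually $|\Pi\mathbf x+N\lambda^N|\le|N\lambda^N|\le N^2$, and the bound in (5) tends to zero. Therefore

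$$\langle\mathbf v,\mathbf x\rangle\ge0\qquad\text{for every live }\mathbf x\in D. \tag{8}$$

Since $\sum_iv_i=0$ and $\mathbf v\ne0$, the $v_i$ take $J\ge2$ distinct values $\nu_1,\dots,\nu_J$. Put $A_\ell=\{i:v_i=\nu_\ell\}$ and $n_\ell=|A_\ell|$. For $\theta$ in the simplex, define

$$R_\ell(\theta)=\big\{s\in R:\ \theta_\ell e^{-\langle\nu_\ell,s\rangle}>\theta_{\ell'}e^{-\langle\nu_{\ell'},s\rangle}\text{ for all }\ell'\ne\ell\big\}.$$

These sets are disjoint, open and convex. They cover $R$ apart from finitely many hyperplanes. It suffices to find $\theta$ for which every $R_\ell(\theta)$ is $n_\ell$-easy.

Suppose there is none. Then the sets $U_\ell=\{\theta:R_\ell(\theta)\text{ is }n_\ell\text{-hard}\}$ cover the simplex. They are open because witnesses are finite. Also $\theta_\ell>0$ on $U_\ell$, because the empty set is easy. By the KKM lemma, there is a $\theta$ for which *every* $R_\ell=R_\ell(\theta)$ is $n_\ell$-hard. We fix this $\theta$ and derive a contradiction.

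*Step 4: moving a live point near a witness.* Define

$$\omega_\ell(\mathbf x)=\ln\theta_\ell+\sum_i\langle v_i-\nu_\ell,x_i\rangle,\qquad\omega=\max_\ell\omega_\ell.$$

The affine function $\omega_\ell$ ignores the arguments in $A_\ell$. For $\ell'\ne\ell$, the difference $\omega_\ell-\omega_{\ell'}$ depends only on $\sigma\mathbf x$ and is positive when $\sigma\mathbf x\in R_\ell$. By (8) and the boundedness of $R$, the infimum $\omega_*$ of $\omega$ over the live points of $D$ is finite.

For each $\ell$, take a witness $(T_\ell,\mu_\ell)$ for $R_\ell$, with arguments indexed by $A_\ell$. Pick $\mathbf z^\ell\in T_\ell$ and put $y_\ell=\sigma\mathbf z^\ell$. Choose positive constants $\delta,\rho,\gamma,\eta$ as follows.

- If $\sigma\mathbf x=y_\ell$ and $\ell'\ne\ell$, then $\omega_{\ell'}(\mathbf x)\le\omega_\ell(\mathbf x)-\delta$.
- For every $\ell$ and $\mathbf z\in T_\ell$, the ball of radius $2\rho$ about $\sigma\mathbf z$ lies in $R_\ell\cap O$.
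- For every $\ell$, we have $\gamma\sum_i|\nu_\ell-v_i|\le\rho$.
- $\eta=\gamma\min_{\ell\ne\ell'}|\nu_\ell-\nu_{\ell'}|^2$.

Start from a live $\mathbf x^0\in D$ with $\omega(\mathbf x^0)<\omega_*+\min\{\eta,\delta/n\}$. Make successive moves with targets $t_i=y_\ell$ for $i\in A_\ell$. Let $S_j$ be the nonempty set used in passing from $\mathbf x^j$ to $\mathbf x^{j+1}$.

If $i\in A_{\ell'}$, then $\omega_{\ell'}(\mathbf x^{(i)})=\omega_{\ell'}(\mathbf x)$, and every other $\omega_\ell(\mathbf x^{(i)})$ is smaller by at least $\delta$. Thus (7) gives, for every $\ell$,

$$\omega_\ell(\mathbf x^{j+1})\le\omega(\mathbf x^j)-\frac\delta n\,|S_j\setminus A_\ell|.$$

In particular $\omega$ never increases, and

$$\omega_\ell(\mathbf x^{j+1})\ge\omega_*\quad\Longrightarrow\quad S_j\subseteq A_\ell. \tag{9}$$

Let $\ell_j$ attain the maximum in $\omega(\mathbf x^{j+1})$. By (9), $S_j\subseteq A_{\ell_j}$ for every $j$. Since $\omega_{\ell_{j+1}}$ ignores the arguments in $S_{j+1}$,

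$$\omega_{\ell_{j+1}}(\mathbf x^{j+1})=\omega_{\ell_{j+1}}(\mathbf x^{j+2})\ge\omega_*.$$

Applying (9) again gives $S_j\subseteq A_{\ell_{j+1}}$. So all the $\ell_j$ equal one index $\ell$, and $\sigma\mathbf x^j\to y_\ell$ by (7). We obtain a live point $\mathbf x$ with

$$|\sigma\mathbf x-y_\ell|<\rho,\qquad\omega(\mathbf x)<\omega_*+\eta.$$

*Step 5: the contradiction.* For $\mathbf z\in T_\ell$, let $\mathbf x[\mathbf z]$ be obtained from $\mathbf x$ by adding $\mathbf z-\mathbf z^\ell$ to the arguments in $A_\ell$. Put $w_i=\gamma(\nu_\ell-v_i)$. Then

$$\sum_{\mathbf z\in T_\ell}\ \sum_{S\cap A_\ell=\emptyset}(-1)^{|S|}\mu_\ell(\mathbf z)F(\sigma\mathbf z)\,g_N(\mathbf x[\mathbf z]+\mathbf w_S)=0. \tag{10}$$

Indeed, if a summand of $g_N$ ignores an argument outside $A_\ell$, the sum over $S$ annihilates it. Otherwise it ignores $b$ arguments in $A_\ell$, and the sum over $\mathbf z$ annihilates it by (3).

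Each point $\mathbf x[\mathbf z]+\mathbf w_S$ has its sum within $2\rho$ of $\sigma\mathbf z$. By (4), the terms of (10) with $S=\emptyset$ are eventually positive. One of them is evaluated at the live point $\mathbf x$, so their sum does not tend to zero.

Hence some $\mathbf x'=\mathbf x[\mathbf z]+\mathbf w_S$ with $S\ne\emptyset$ is live. Its sum lies in $R_\ell$, so

$$\omega(\mathbf x')=\omega_\ell(\mathbf x')=\omega_\ell(\mathbf x)-\gamma\sum_{i\in S}|v_i-\nu_\ell|^2\le\omega(\mathbf x)-\eta<\omega_*.$$

This contradicts the definition of $\omega_*$. □

**Theorem 6.** *Let $F$ be a rule and $1\le b\le n$. If its $N$th instance has order at most $n-b$ for infinitely many $N$, then every bounded open convex set has a tiling of cost at most $n$.*

**Proof.** Compose a representation of the $N$th instance with rounding of each argument to a nearest point of $\Lambda_N$. The result belongs to $V_n$. For large $N$, it has the correct sign on any given finite subset of $\sigma^{-1}(O)$. So every bounded open convex set is $n$-easy.

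We show by induction on $n$ that every $n$-easy set has a tiling of cost at most $n$. The empty set has cost zero. A nonempty $n$-easy set requires $n\ge b$, and requires $n\ge b+1$ if $F$ takes both values on it. If it has no corner, it is therefore itself a suitable tiling. If it has a corner, apply Lemma 5 and tile each $R_\ell$ by induction, which is possible because $n_\ell<n$. □

### 4.2. Tilings for chains, trellises and conjunctions

We will repeatedly use the fact that an open convex set contains the open segment joining any of its points to any point of its closure.

**Lemma 7.** *Let $r\ge2^h$, $b\ge1$ and $j\in\{1,2,3\}$, with $h\ge2$ if $j=2$. Every tiling of $(-r,r)^h$ for $F^j$ costs at least $\kappa_j(b)$.*

**Proof.** Call the first $h-1$ coordinates of a point its horizontal part, and the last its height.

*Type 1.* For $\mathbf c\in\{-1,+1\}^{h-1}$, put $\alpha(\mathbf c)=\sum_k2^{k-1}c_k$. These integers are distinct. For each $\mathbf c$ and $\epsilon=\pm1$, choose a cell $C(\mathbf c,\epsilon)$ containing points that are arbitrarily close to $(0,\alpha(\mathbf c)+\epsilon/2)$ and whose horizontal parts lie in the open orthant with signs $\mathbf c$. The rule takes the value $\epsilon$ in this cell.

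Suppose that $C(\mathbf c,\epsilon)=C(\mathbf c',\epsilon)=C$ with $\mathbf c\ne\mathbf c'$. Then $\overline C$ contains the segment of the vertical axis between the heights $\alpha(\mathbf c)+\epsilon/2$ and $\alpha(\mathbf c')+\epsilon/2$. After possibly exchanging $\mathbf c$ and $\mathbf c'$, the height $\alpha(\mathbf c)$ lies strictly between these two.

By convexity, $C$ contains a point whose horizontal part $u$ lies on the boundary of orthant $\mathbf c$. Combining it with a suitable point of the vertical segment gives $y=(tu,\alpha(\mathbf c))\in C$ for small $t>0$.

For $z=(\mathbf c,\pm1)$ we have $F^1_y(z)=\pm1$. Moving from $y$ in either direction $-z$ enters the same orthant $\mathbf c''\ne\mathbf c$. So both values $F^1_y(-z)$ equal $\operatorname{sgn}(\alpha(\mathbf c)-\alpha(\mathbf c''))$. Thus $y$ is a corner inside a cell, which is impossible.

Each of the two values is therefore taken in at least $2^{h-1}$ cells. A cell costs at least $(b+1)/2$ for each value taken in it. The total is at least $2^{h-1}(b+1)$.

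*Type 2.* For $h=2$ the rule is a reflection of $F^1$. Let $h\ge3$, and let $F'$ be the type 2 rule in dimension $h-1$. We have $F^2=F'$ where $|s_h|<1$, and $F^2=\operatorname{sgn}s_h$ where $|s_h|>1$.

Suppose first that one cell lies in $\{s_h>1\}$ and another in $\{s_h<-1\}$. Slice at a height in $(0,1)$ that is not an endpoint of the height interval of any cell. The nonempty slices form a tiling for $F'$, and each costs no more than its cell. By induction, the total cost is at least $(2h-4)b+2+2b$, as required.

Otherwise, since $F^2$ is odd, we may assume that no cell lies in $\{s_h>1\}$. Every cell meeting this halfspace then meets the hyperplane $s_h=1$. Hence the closures of the slices at height $1$ cover $(-r,r)^{h-1}$.

The rule $F'$ is constant on each of these slices. If not, connectedness gives a point $u$ of the slice at which $F'_u$ is nonconstant. Then $F^2_{(u,1)}$ equals $+1$ in all upward directions and takes both values in downward directions. So $(u,1)$ would be a corner.

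Consider the line

$$s_1=t,\qquad s_k=(-1)^{k-1}\frac t{k-1}\quad(2\le k\le h-1).$$

For $i-1<|t|<i\le h-1$, the rule $F'$ equals $(-1)^{i-1}\operatorname{sgn}t$ on it. So $F'$ alternates along the $2h-2$ half-integers $t$ with $|t|<h-1$, all of which give points with no integer coordinate. By convexity, the closure of a slice contains at most one of these points.

There are thus at least $h-1$ slices of each sign. The cell of a negative slice also takes the value $+1$, just above height $1$. The cost is at least $(2h-2)b+h-1\ge\kappa_2(b)$.

*Type 3.* Say that a cell is *at* $y$ if its closure contains $y$. The closures of the cells at $y$ cover a neighbourhood of $y$. Every cell at a sufficiently close point is also at $y$.

Let $y$ be a point of the cube with $k\ge1$ zero coordinates and all others positive. We show by induction on $k$ that the cells at $y$ cost at least $kb+1$. For $k=1$ they take both values between them, so they cost at least $\min\{b+1,2b\}=b+1$.

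For $k\ge2$, the point $y$ is a corner, so there are at least two cells at $y$. Consider the nearby points with exactly $k-1$ zero coordinates and all others positive. Their convex hull has nonempty interior, so they cannot all lie in the closures of two disjoint cells. Hence some cell at $y$ is not at one of these points. Applying induction to that point gives a cost of at least $(k-1)b+1+b$.

Taking $y=0$ completes the proof. □

## 5. Binary relevance vs. chain classifiers

The bounds of the last two sections coincide.

**Theorem 8.** *Fix $n,h\ge1$. Over all finite value sets $\Omega_1,\dots,\Omega_n$, the largest order of a decision function is:*

1. *$\min\{n,\ n+1-\lfloor n/2^{h-1}\rfloor\}$ for label $h$ of an NB chain;*
2. *$n-\lfloor(n-2)/(2h-2)\rfloor$, when $n,h\ge2$, for label $h$ of an NB chain in which each label sees only the preceding one;*
3. *$n-\lfloor(n-1)/h\rfloor$ for a conjunction of $h$ NB decision functions.*

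*In case $j$, the maximum is attained by the $N$th instance of $F^j$ for all sufficiently large $N$, depending on $n$ and $h$.*

**Proof.** Let $b_0$ be the largest $b\ge1$ with $\kappa_j(b)\le n$, or zero if there is none. The stated value is $n-b_0$, and $b_0\le n-1$. Lemma 2, or the trivial bound when $b_0=0$, shows that the order is at most $n-b_0$.

For $b=b_0+1$, Lemma 7 shows that every tiling of $(-2^h,2^h)^h$ costs more than $n$. By Theorem 6, only finitely many instances of $F^j$ have order at most $n-b_0-1$. □

**Remark 1.** In $F^1$, only the last label uses other labels. Connections among the first $h-1$ labels therefore do not raise the largest order. The connections into the last label do matter. For fixed $h\ge2$ and $n\to\infty$, the fraction of predictors that each term can omit is $2^{1-h}$ for a full chain, and $1/(2h-2)$ for the trellis in case 2.

The comparison in [15, Theorem 8] gives the same predictor sub-graphs to both methods. We can now allow the competing method much richer base models.

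**Corollary 9.** *For every $n\ge1$ and $h\ge2$, there are finite value sets and an NB chain with $h$ labels whose last label $f_h$ has the following properties.*

1. *Suppose a binary relevance classifier reproduces $f_h$ using class-conditional distributions that are products of positive factors. Then some factor involves at least $\min\{n,\ n+1-\lfloor n/2^{h-1}\rfloor\}$ predictors.*
2. *Suppose $w+1<n/(9\cdot4^{h-1})$. Then $f_h$ is not the last label of any naive BAN chain with $h-1$ labels whose common predictor sub-graph has no V-structures and at most $w$ parents per node. This holds however its earlier labels are chosen.*

**Proof.** Take a sufficiently large instance of $F^1$. The first claim follows from Theorem 8 by taking log-odds. For the second, Lemma 3 bounds the order of the competing label by

$$(1-2^{2-h})n+3\sqrt{(w+1)n}<(1-2^{1-h})n\le\operatorname{ord}(f_h).\qquad\square$$

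**Remark 2.** Forcing many parents in a single BAN is much easier than forcing high order. On binary predictors, "exactly one $x_i$ equals 1" is a conjunction of two NB decision functions. It restricts to an exclusive-or on every pair of predictors. As in the arguments of Ling and Zhang [7], a sink of any BAN representing it must then have all other predictors as parents. Yet this function has order at most two. Corollary 9 rules out every factorization into small positive factors.

**Remark 3.** The freedom to choose the value sets cannot be dropped from Theorem 8. For $n=h=3$, case 3 gives order three. On three binary predictors, only parity and its negation have that order. Neither is a conjunction of three halfspaces, since a halfspace containing all four points of one parity excludes at most one point of the other.

## 6. Conclusions and future work

We have found the least order that suffices to sign-represent each label of an NB chain over arbitrary finite value sets. Up to rounding, each further label halves the number of predictors that the terms can omit. The leading term is unchanged by a common predictor sub-graph with no V-structures and $o(n)$ parents per node.

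The main open question is the number of values needed. Our proof gives no estimate for $N$, and we do not know whether the same leading constants are attained with a bounded number of values. In particular, the largest threshold degree of an intersection of two halfspaces on the Boolean cube remains between Sherstov's $cn$ and our $\lfloor n/2\rfloor+1$.

Theorem 6 applies to every rule, so it may also give exact values for trellises in which each label sees two or more earlier labels. Chains with a different predictor sub-graph for each label are not covered by Lemma 3 and remain open.
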